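# Kernel Tests Are Universal for Private Two-Sample Testing without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

Two data owners who trust nobody want to know whether their samples have the same distribution. We show that kernel tests are essentially the only tool available to them. For any set of alternatives, an interactive $(\epsilon,\delta)$-differentially private test with $n$ records yields a kernel on blocks of $O(n+n^2\epsilon^2)$ records whose maximum mean discrepancy separates all the alternatives. The exponent 2 is optimal. Conversely, such a kernel gives a non-interactive test with pure privacy and an exact null distribution. As a consequence, a class of events can be tested exactly when its Littlestone dimension is finite, so no finite sample suffices for Kolmogorov–Smirnov testing. We also determine, up to constants, the sample complexity for total variation alternatives and the minimax rate for smooth densities, with lower bounds that allow arbitrary interaction.

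## 1 Introduction

Comparing two studies requires publishing something about each, and even summary statistics can expose participants. Differential privacy [1] limits this exposure. Raj, Law, Sejdinovic and Park [2] introduced private versions of the kernel two-sample test [3] in two settings. In the *trusted-curator* setting, one party sees both samples. In the *no-trusted-entity* (NTE) setting, each sample stays with its owner and everything the owner sends must be private. They calibrated their tests approximately and found empirically that privacy costs little in either setting.

Optimal tests with a curator are now known for discrete distributions [4, 5], kernel distances [6] and smooth densities [7]. Rates are also known in the local model, where every record is privatized separately [8, 9]. The NTE setting lies between these models and is an instance of two-party privacy [10]. Nearby work treats communication and cryptographic security for two-party closeness testing [11], one-shot federated testing against a known null [12], and two-party testing of whether labelled datasets fit a common classifier [13]. To our knowledge, it has remained unknown which two-sample problems can be solved in the NTE setting, at what sample size, and whether interaction or methods other than kernels would help.

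In this paper, we answer these questions. Our main theorem shows that one geometric quantity determines the sample complexity of every NTE two-sample problem, up to a polynomial. It is the least block length on which a kernel separates the alternatives. Interaction, long messages and approximate privacy therefore do not enlarge the set of solvable problems. A curator does enlarge it: Kolmogorov–Smirnov testing is easy with one [14] and impossible without. For total variation distance $\alpha$ on $K$ points, we prove that the sample complexity is
$$
\Theta\left(\frac{\sqrt K}{\alpha^2}+\frac{K^{2/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{\sqrt K}{\alpha\epsilon}\right).
$$

The main theorem builds on two earlier ideas. The cut-and-paste property of protocols [15] has been used to extract Hilbert space geometry from distance protocols and sketches [16, 17]. Subsampling is known to turn private algorithms into statistically stable ones at quadratic cost [18]. We credit other ingredients where they are used.

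Sec. 2 gives background. Sec. 3 states the reduction and the sharp rates, and Sec. 4 compares the two privacy settings. Sec. 5 treats calibration. The remaining proofs are in the Appendix.

## 2 Background

Throughout, $0<\epsilon\le1$, and $c,C$ are positive absolute constants that may change between occurrences. The domain $\mathcal X$ is countable, for example $\mathbb Q^D$, except in Corollary 3.3.

**Mean embeddings.** A *normalized kernel* has the form $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ takes values in the unit sphere of a real Hilbert space. Its maximum mean discrepancy is $\mathrm{MMD}_k(\mu,\mu')=\|\mathbb E_\mu\phi-\mathbb E_{\mu'}\phi\|$.

A *testing problem* is any set $\mathcal A$ of pairs $(P,Q)$ of distributions on $\mathcal X$ that is closed under swapping $P$ and $Q$. Its *block length* $N^*(\mathcal A)$ is the least $N$ for which some normalized kernel on $\mathcal X^N$ satisfies
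$$
\mathrm{MMD}_k(P^N,Q^N)\ge \tfrac12\qquad\text{for all }(P,Q)\in\mathcal A .
$$
It is infinite if there is no such $N$.

**Differential privacy.** Two laws are *$(\epsilon,\delta)$-close* if $\mu(E)\le e^\epsilon\mu'(E)+\delta$ for all events $E$, and likewise with the laws exchanged. A mechanism is $(\epsilon,\delta)$-DP if replacing one record gives $(\epsilon,\delta)$-close output laws. It is $\epsilon$-DP, or *pure*, if $\delta=0$.

We write $H^2(\mu,\mu')=\int(\sqrt\mu-\sqrt{\mu'})^2$, identifying laws with densities. This is jointly convex, and
$$
\mathrm{TV}\le H,\qquad \int\frac{(\mu-\mu')^2}{2(\mu+\mu')}\le H^2(\mu,\mu').\tag{1}
$$

**Privacy settings.** In the NTE setting the owners hold $x,y\in\mathcal X^n$. They have private coins and a public random seed, and they exchange messages for any finite number of rounds. The transcript $T$, which takes values in a standard Borel space, consists of the seed, the messages and the decision that an untrusted tester makes from them. Let $\Pi_{x,y}$ be its law.

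Multiplying the conditional densities of successive messages gives the standard *rectangle property*. With respect to some probability measure $\nu$, the law $\Pi_{x,y}$ has density
$$
\pi_{x,y}(t)=A(t,x)B(t,y).\tag{2}
$$

A protocol is *private* if $(x,y)\mapsto\Pi_{x,y}$ is $(\epsilon,\delta)$-DP with $\delta\le c_0/n$, where $c_0$ is a sufficiently small absolute constant. Privacy is information-theoretic, so cryptographic emulation of a curator is outside the model. A protocol is *one-shot* if each owner sends one message, depending only on its own data, its coins and the seed. The NTE test of [2] is one-shot, with the test locations as seed.

Let $\Pi_{P,Q}$ be the law of $T$ for independent $x\sim P^n$ and $y\sim Q^n$. A protocol *solves* $\mathcal A$ if it rejects with probability at most $1/3$ whenever $P=Q$, and at least $2/3$ whenever $(P,Q)\in\mathcal A$. Let $n^*(\mathcal A,\epsilon)$ be the least $n\geq 1$ for which a private protocol solves $\mathcal A$. Sample sizes are always per owner.

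## 3 No-trusted-entity setting

### 3.1 Reduction to kernel tests

**Theorem 3.1.** *Let $\mathcal A$ be any testing problem.*

*(a) If a private protocol solves $\mathcal A$ with $n$ records, then $N^*(\mathcal A)\le C(n+n^2\epsilon^2)$.*

*(b) If $N^*(\mathcal A)$ is finite, a one-shot $\epsilon$-DP kernel test solves $\mathcal A$ with $CN^*(\mathcal A)/\epsilon$ records. Each owner releases $O(1)$ noisy means of bounded random features.*

*(c) If an $\epsilon$-DP protocol solves $\mathcal A$ with $n$ records, then a one-shot $\epsilon$-DP protocol solves it with $C(n+n^2\epsilon^2)$ records, each owner releasing $O(1)$ numbers.*

*In particular,*
$$
c\,\min\left\{N^*(\mathcal A),\ \frac{\sqrt{N^*(\mathcal A)}}{\epsilon}\right\}\ \le\ n^*(\mathcal A,\epsilon)\ \le\ \frac{C\,N^*(\mathcal A)}{\epsilon}.
$$

The proof is in Appendix A. The constants do not depend on the domain, the alternatives, the number of rounds or the message lengths. By (c), interaction saves at most a constant factor under pure privacy when $n\epsilon^2\le1$.

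To obtain the kernel, let one owner play both roles of the protocol on a subsample of its own data. The rectangle property forces the resulting transcript law to differ between $P$ and $Q$. Privacy forces it to be almost the same for two samples from $P$. The kernel is the Bhattacharyya affinity between these laws.

### 3.2 Total variation and smooth densities

**Theorem 3.2.** *Let $K\ge2$ and $0<\alpha\le1/8$. Let $\mathcal A$ consist of all pairs on $K$ points with $\mathrm{TV}(P,Q)\ge\alpha$. Then*
$$
n^*(\mathcal A,\epsilon)\asymp\frac{\sqrt K}{\alpha^2}+\frac{K^{2/3}}{\alpha^{4/3}\epsilon^{2/3}}+\frac{\sqrt K}{\alpha\epsilon}.\tag{3}
$$
*Among private one-shot protocols without a seed, the sample complexity is of order*
$$
\frac{\sqrt K}{\alpha^2}+\frac{K^{3/4}}{\alpha\epsilon}.\tag{4}
$$
*One-shot $\epsilon$-DP tests attain both bounds.*

The proof is in Appendices B and C. For fixed $\epsilon$, (3) matches the non-private complexity [19]. Agreeing on random features is thus worth a polynomial factor, and further interaction is worth only a constant.

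For $s>0$ and $L>1$, consider densities on $[0,1]^D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, with the top derivatives Hölder of exponent $s-\lceil s\rceil+1$ and constant $L$.

**Corollary 3.3.** *For pairs of such densities at total variation distance at least $\alpha$, with $\alpha$ sufficiently small, (3) and (4) hold with $K=\alpha^{-D/s}$. The constants depend on $s,D,L$. Equivalently, when it is below a small constant, the minimax separation is of order*
$$
n^{-\frac{2s}{4s+D}}+(n^{3/2}\epsilon)^{-\frac{s}{2s+D}}+(n\epsilon)^{-\frac{2s}{2s+D}}.
$$
*For one-shot protocols without a seed it is of order $n^{-\frac{2s}{4s+D}}+(n\epsilon)^{-\frac{4s}{4s+3D}}$.*

The proof is in Appendix D. For $D=1$, these exponents also occur in some many-server regimes of the goodness-of-fit problem in [12], where the bounds are one-shot and tight up to logarithms.

The corollary shows how far the empirical finding of [2] extends. At fixed $\epsilon$, privacy without a curator costs a constant factor in sample size if and only if $D\le4s$. With a curator it does so in every dimension [7].

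## 4 Comparison with the trusted-curator setting

For a countable class $\mathcal F$ of subsets of $\mathcal X$, let
$$
\mathcal A_{\mathcal F}(\alpha)=\Big\{(P,Q):\sup_{F\in\mathcal F}|P(F)-Q(F)|\ge\alpha\Big\}.
$$
A curator can solve this problem whenever the VC dimension is finite, by adding Laplace noise to the empirical supremum.

The *Littlestone dimension* $d$ of $\mathcal F$ is the largest depth of a complete binary tree, labelled by points, in which the membership pattern along every path is realized by a member of $\mathcal F$. The dual dimension $d^*$ exchanges the roles of points and sets. It is finite exactly when $d$ is (see [20]).

**Theorem 4.1.** *For $0<\alpha\le1$, the sample complexity $n^*(\mathcal A_{\mathcal F}(\alpha),\epsilon)$ is finite if and only if $d$ is finite. It is at least $c\sqrt{\log^*d}$, where $\log^*$ is the iterated logarithm. If $d$ is finite, a one-shot $\epsilon$-DP kernel test solves the problem with $\mathrm{poly}(d,d^*,1/\alpha)/\epsilon$ records.*

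The proof is in Appendix E. Half-lines on $\mathbb N$ have infinite Littlestone dimension. Hence no private protocol, at any fixed sample size, detects all pairs at Kolmogorov–Smirnov distance 1.

The next example shows an exponential gap between the settings. It also shows that the exponent 2 in Theorem 3.1(a) cannot be lowered.

**Proposition 4.2.** *For $D\ge2$, let $\mathcal A$ consist of the pairs on $\{\pm1\}^D$ for which some coordinate mean differs by at least 1. At $\epsilon=1$, a curator needs $O(\log D)$ records, whereas*
$$
N^*(\mathcal A)\ge 3D/16,\qquad c\sqrt D\le n^*(\mathcal A,1)\le C\sqrt D\log D .
$$

The proof is in Appendix F.

Kernels on single records would not suffice in Theorem 3.1. The parities $\chi_S$ on $\{\pm1\}^D$ have $d,d^*\le D$, so their block length at $\alpha=1/2$ is $\mathrm{poly}(D)$. Yet if $U$ is uniform, Bessel's inequality gives $\sum_{S\ne\emptyset}\mathrm{MMD}_k^2(U,(1+\chi_S)U)\le1$ for every normalized kernel on single records. Some alternative therefore has exponentially small MMD.

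## 5 Analysis of null distributions

The tests in Sec. 3 and Theorem 4.1 are built from *trials*. A trial is a one-shot $\epsilon$-DP protocol producing a statistic $S$ such that $\Pr(S>0)=1/2$ whenever $P=Q$, and $\Pr(S>0)\ge1/2+c$ on $\mathcal A$.

Run $R$ trials on disjoint records with independent seeds. Each record is used once, so the combined protocol is $\epsilon$-DP. Under every null, the number of positive statistics is exactly $\mathrm{Binomial}(R,1/2)$. The tester therefore has a finite-sample p-value without further access to the data. By Hoeffding's inequality, $R=O(\log(1/\beta))$ makes both error probabilities at most $\beta$. To prove an upper bound, it thus suffices to construct one trial.

## 6 Conclusion

A two-sample problem can be solved privately without a curator exactly when a kernel on blocks separates its alternatives. The block length determines the sample size up to a polynomial, and for total variation and Hölder alternatives we have found the sample size up to constants. The general reduction makes no claim of computational efficiency, although the tests for Theorem 3.2 run in time $O(n+K)$. Sharp rates for unequal sample sizes or privacy budgets remain open.

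# Appendix

## A Proof of Theorem 3.1

**Lemma A.1.** *If $\mu,\mu'$ are $(\epsilon',\delta')$-close, for any $\epsilon'\ge0$, then $H^2(\mu,\mu')\le\epsilon'^2+4\delta'$.*

*Proof.* On $\{\mu>\mu'\}$ put $g=\min(\mu,e^{\epsilon'}\mu')$. Closeness gives $\int(\mu-g)\le\delta'$ over this set, and on it
$$
(\sqrt\mu-\sqrt{\mu'})^2\le2(\mu-g)+2g(1-e^{-\epsilon'/2})^2\le2(\mu-g)+\epsilon'^2\mu/2 .
$$
Integrate, and add the symmetric bound on $\{\mu'>\mu\}$. ∎

### A.1 Part (a)

**Playing both roles separates the alternatives.** Let $(P,Q)\in\mathcal A$. Averaging (2) gives $\pi_{P,P}\,\pi_{Q,Q}=\pi_{P,Q}\,\pi_{Q,P}$. If $E$ is the rejection event, Cauchy–Schwarz gives
$$
\int\sqrt{\pi_{P,P}\pi_{Q,Q}}=\int_E\sqrt{\pi_{P,P}\pi_{Q,Q}}+\int_{E^c}\sqrt{\pi_{P,Q}\pi_{Q,P}}\le\frac13+\frac13 .
$$
Consequently,
$$
H^2(\Pi_{P,P},\Pi_{Q,Q})\ge\tfrac23,\qquad \mathrm{TV}(\Pi_{P,P},\Pi_{Q,Q})\ge\tfrac13.\tag{5}
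$$

**Subsampling.** Fix an integer $r\ge2$, put $N=2nr$, and view $x\in\mathcal X^N$ as an array with $2n$ rows of length $r$. Independently choose a uniform entry from each row. Run the protocol with the first $n$ choices as one input and the last $n$ as the other. Let $\Gamma_x$ be the law of the transcript and $\gamma_x$ its density. For $X\sim P^N$, we have $\mathbb E\,\Gamma_X=\Pi_{P,P}$.

Let $x,x'$ differ in one entry. Conditioning on whether that entry is chosen gives
$$
\Gamma_x=(1-\tfrac1r)\mu_0+\tfrac1r\mu_1,\qquad \Gamma_{x'}=(1-\tfrac1r)\mu_0+\tfrac1r\mu_2,
$$
where $\mu_0,\mu_1,\mu_2$ are pairwise $(\epsilon,\delta)$-close. For every event $E$,
$$
\mu_1(E)-\mu_2(E)\le(e^\epsilon-1)\min\{\mu_0(E),\mu_2(E)\}+\delta\le2\epsilon\,\Gamma_{x'}(E)+\delta .
$$
Thus $\Gamma_x$ and $\Gamma_{x'}$ are $(2\epsilon/r,\delta/r)$-close.

**The kernel.** Put $\phi(x)=\sqrt{\gamma_x}\in L^2(\nu)$. This is a unit vector, so it defines a normalized kernel $k$. Let $X,X'\sim P^N$ be independent. Convexity, the Efron–Stein inequality applied to each coordinate of $\phi$, and Lemma A.1 give
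$$
\mathbb E H^2(\Gamma_X,\Pi_{P,P})\le\mathbb E\|\phi(X)-\phi(X')\|^2\le N\Big(\frac{4\epsilon^2}{r^2}+\frac{4\delta}r\Big)=\frac{8n\epsilon^2}{r}+8n\delta=:\eta^2.\tag{6}
$$
Hence $\|\mathbb E\phi(X)-\sqrt{\pi_{P,P}}\|\le\eta$ for every $P$.

Take $r=2+\lceil1600n\epsilon^2\rceil$ and $c_0\le1/1600$, so that $\eta\le1/10$. By (5), every $(P,Q)\in\mathcal A$ satisfies
$$
\mathrm{MMD}_k(P^N,Q^N)\ge\sqrt{2/3}-2\eta>1/2 .
$$
Since $N\le C(n+n^2\epsilon^2)$, this proves (a). ∎

### A.2 A trial from a random statistic

Suppose the seed determines a function $f:\mathcal X^m\to\mathbb R$ that changes by at most $\kappa$ when one record is replaced. Each owner splits $2m$ records into two halves and releases $f$ of each half plus independent Laplace noise of scale $\kappa/\epsilon$. This is $\epsilon$-DP.

Let $W,W'$ be the two differences between the owners' releases, and set $S=WW'$. Given the seed, $W$ and $W'$ are i.i.d. and have no atoms. With $\rho=\Pr(W>0\mid\text{seed})$,
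$$
\Pr(S>0)=\tfrac12+\tfrac12\mathbb E(2\rho-1)^2 .
$$
If $P=Q$, symmetry gives $\rho=1/2$. We therefore have a trial whenever $\mathbb E|2\rho-1|\ge c$ on $\mathcal A$.

### A.3 Part (b)

Let $k$ attain $N=N^*(\mathcal A)$. The seed is a centred Gaussian process $G$ on $\mathcal X^N$ with covariance $k$. We use the sign feature $z=\operatorname{sign}G$, as in [21]. Then
$$
\mathbb E\,z(x)z(y)=\tfrac2\pi\arcsin k(x,y).
$$
The power series of $\arcsin t-t$ has nonnegative coefficients, so $\arcsin k-k$ is positive semidefinite by the Schur product theorem.

For $(P,Q)\in\mathcal A$, the seed-dependent quantity $\Delta=\mathbb E_{P^N}z-\mathbb E_{Q^N}z$ therefore satisfies
$$
\mathbb E\Delta^2\ge\tfrac2\pi\mathrm{MMD}_k^2(P^N,Q^N)\ge\tfrac1{2\pi}.
$$
Since $|\Delta|\le2$, it follows that $\Pr(|\Delta|\ge1/4)\ge1/50$.

Let $f$ be the mean of $z$ over $M=\lceil C/\epsilon\rceil$ disjoint blocks, so $\kappa=2/M$. Given the seed, $W$ has mean $\Delta$ and variance at most $2/M+16/(M\epsilon)^2\le1/64$. When $|\Delta|\ge1/4$, Chebyshev's inequality gives $|2\rho-1|\ge1/2$. Thus $\mathbb E|2\rho-1|\ge1/100$, and we have a trial with $2MN$ records. ∎

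### A.4 Part (c)

Use the construction of A.1 with $\delta=0$ and $r=\lceil C(1+n\epsilon^2)\rceil$. Outside one $\nu$-null set, $\gamma_x\le e^{2\epsilon/r}\gamma_{x'}$ for all neighbouring $x,x'$.

We summarize densities by a max-stable process [22]. The seed consists of i.i.d. points $t_i\sim\nu$ and the arrival times $w_i$ of an independent unit-rate Poisson process. For a nonnegative function $g$ with $0<\int g\,d\nu<\infty$, put
$$
\Phi(g)=\log\sup_i\frac{g(t_i)}{w_i}.
$$
The number of indices with $w_i\le u\,g(t_i)$ is Poisson with mean $u\int g\,d\nu$. Hence $e^{-\Phi(g)}$ is exponential with rate $\int g\,d\nu$. In other words, $\Phi(g)$ is a standard Gumbel variable shifted by $\log\int g\,d\nu$.

Also $\max\{\Phi(g),\Phi(g')\}=\Phi(\max\{g,g'\})$. Using $|u-v|=2\max(u,v)-u-v$, we obtain for probability densities
$$
\mathbb E|\Phi(g)-\Phi(g')|=2\log\big(1+\mathrm{TV}(g,g')\big).\tag{7}
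$$

Take $f(x)=\Phi(\gamma_x)$. Almost surely, its sensitivity is at most $\kappa=2\epsilon/r$.

For $(P,Q)\in\mathcal A$, set $\Delta=\Phi(\pi_{P,P})-\Phi(\pi_{Q,Q})$. By (5) and (7), $\mathbb E|\Delta|\ge2\log(4/3)$. The Gumbel variance is $\pi^2/6$, so $\mathbb E\Delta^2<7$. The Paley–Zygmund inequality gives $\Pr(|\Delta|\ge1/4)\ge1/100$.

Each Laplace variable has scale $2/r$. Therefore (1), (6) and (7) give $\mathbb E|W-\Delta|\le4\eta+4/r$. If $|\Delta|\ge1/4$ and $|W-\Delta|<1/4$, then $W$ has the sign of $\Delta$. It follows that
$$
\mathbb E|2\rho-1|\ge\Pr(|\Delta|\ge\tfrac14)-2\Pr(|W-\Delta|\ge\tfrac14)\ge\tfrac1{100}-32\big(\eta+\tfrac1r\big).
$$
This is at least $1/200$ for large $C$. We have a trial with $4nr$ records. ∎

## B Upper Bounds in Theorem 3.2

We use a form of domain compression [23]. Partition the $K$ points into $J\le K$ groups $G_j$, each of size at most $2K/J$. The seed consists of independent variables $\omega_i$, uniform on $[-1,1]$. For $i\in G_j$, define the feature $z(i)=\omega_ie_j\in\mathbb R^J$.

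Each owner uses three disjoint blocks of $m$ records. It releases the group counts of the first block and the sum of $z$ over each of the other two. Every coordinate receives Laplace noise of scale $2/\epsilon$, so the release is $\epsilon$-DP.

Let $Z$ be the sum of the two owners' count vectors, and let $W,W'$ be the differences of their feature sums. Put
$$
b=\frac mJ+\frac{16}{\epsilon^2},\qquad w_j=(Z_j^++b)^{-1/2},\qquad S=\sum_jw_jW_jW_j' .
$$
Under the null, given the seed, $W'$ is symmetric, has a density, and is independent of $(Z,W)$. Hence $\Pr(S>0)=1/2$. Now suppose $\mathrm{TV}(P,Q)\ge\alpha$.

**Signal.** Let $\Delta=\mathbb E[W\mid\text{seed}]$, so that $\Delta_j=m\sum_{i\in G_j}\omega_i(P_i-Q_i)$. Let $\sigma_j$ be the standard deviation of $\Delta_j$. By Cauchy–Schwarz,
$$
\sum_j\sigma_j\ge2m\alpha\sqrt{J/(6K)}.
$$
If $\sigma_j>0$, then $\Delta_j$ has a log-concave density, which is therefore bounded by $1/\sigma_j$. Thus $\Pr(|\Delta_j|\le\sigma_j/400)\le1/200$. By Markov's inequality, with probability at least $0.99$ such indices carry at most half of $\sum_j\sigma_j$. In that case
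$$
\|\Delta\|_1\ge c\,m\alpha\sqrt{J/K}.\tag{8}
$$

**Weights.** Put $v_j=\mathbb EZ_j+b$. Then $\operatorname{Var}Z_j\le v_j$ and $\sum_jv_j\le3Jb$. Chebyshev's inequality gives $\Pr(Z_j+b<v_j/2)\le4/v_j$. Since $b\ge16$,
$$
\mathbb Ew_j^2\le\frac2{v_j}+\frac4{bv_j}\le\frac3{v_j},\qquad \mathbb Ew_j^{-2}\le v_j+\sqrt{v_j}\le2v_j .
$$
By Markov's inequality and Cauchy–Schwarz, with probability at least $0.98$,
$$
V:=\sum_jw_j^2v_j^2\le CJb,\qquad\sum_jw_j^{-1}\le CJ\sqrt b.\tag{9}
$$

**Power.** Condition on a seed and a vector $Z$ satisfying (8) and (9). The mean of $S$ is
$$
\mu=\sum_jw_j\Delta_j^2\ge\frac{\|\Delta\|_1^2}{\sum_jw_j^{-1}}\ge\frac{c\,m^2\alpha^2}{K\sqrt b}.
$$
Because $z(i)z(i)^\top$ is diagonal, the covariance $\Sigma$ of $W$ satisfies $\Sigma\preceq\operatorname{diag}(v_j)$. With $\Omega=\operatorname{diag}(w_j)$,
$$
\operatorname{Var}S=\operatorname{tr}(\Omega\Sigma\Omega\Sigma)+2\Delta^\top\Omega\Sigma\Omega\Delta\le V+2\sqrt V\mu .
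$$
If $\mu\ge10\sqrt V$, the conditional probability of $S\le0$ is at most $0.21$. Hence $\Pr(S>0)\ge0.97\cdot0.79>3/4$ provided that
$$
m^2\alpha^2\ge CK\Big(\frac m{\sqrt J}+\frac{\sqrt J}{\epsilon^2}\Big).\tag{10}
$$

Take $J=\min\{K,\lceil m\epsilon^2\rceil\}$. The right side of (10) is then at most $C(\sqrt K\,m+K\sqrt m/\epsilon+K/\epsilon^2)$. Thus (10) holds when $m$ is a large multiple of (3).

Without a seed, take $J=K$ and $\omega_i=1$. Then (8) holds deterministically, and (10) holds when $m$ is a large multiple of (4). ∎

## C Lower Bounds in Theorem 3.2

### C.1 The hard family

Put $\ell=\lfloor K/2\rfloor$ and $a=4\alpha\le1/2$. Following [24], for $\theta\in\{\pm1\}^\ell$ define
$$
P_\theta(j,\sigma)=\frac{1+a\theta_j\sigma}{2\ell},\qquad(j,\sigma)\in[\ell]\times\{\pm1\}.
$$
Then $\mathrm{TV}(P_\theta,P_{\theta'})=a\,d_H(\theta,\theta')/\ell$, where $d_H$ is Hamming distance. The pair is an alternative when $d_H\ge\ell/4$. From now on $\theta$ is uniform.

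The chi-squared divergence of $\mathbb E_\theta[P_\theta^n\otimes P_{\pm\theta}^n]$ from the uniform law is
$$
\mathbb E_{\theta,\theta'}\big(1+a^2\langle\theta,\theta'\rangle/\ell\big)^{2n}-1\le e^{2n^2a^4/\ell}-1 ,
$$
where $\theta'$ is an independent copy of $\theta$. A test must distinguish these two mixtures. Hence $n\ge c\sqrt K/\alpha^2$, even without privacy.

For the other terms, put $\lambda=10n/\ell$. Give an owner with parameter $\theta$ independent counts $X_j=(X_{j,+},X_{j,-})$, with $X_{j,\sigma}\sim\mathrm{Poisson}(\lambda(1+a\theta_j\sigma)/2)$. The owner lists these records, pads the list to length $n$ if necessary, shuffles it, and runs the protocol on the first $n$ entries. Since $\Pr(\mathrm{Poisson}(10n)<n)<0.002$, both error probabilities stay below $0.35$.

Adding a record changes at most one of the $n$ entries under a suitable coupling. Either it replaces a padding symbol, or, if it is selected, it can be exchanged for a uniform unselected record. The protocol on counts is thus $(\epsilon,\delta)$-DP under adding a record, and it still satisfies (2).

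**Lemma C.1.** *Fix all counts except one owner's pair $X_j$. Let $\mu_\pm$ be the transcript laws when $X_j$ is drawn with $\theta_j=\pm1$. Then*
$$
H^2(\mu_+,\mu_-)\le\tau:=C\big((a\lambda\epsilon)^2+a\lambda\delta\big).
$$
*By convexity, the same holds if the other counts are random and independent of $(\theta_j,X_j)$.*

*Proof.* We may assume $a\lambda\epsilon\le1$, since $H^2\le2$. Let $\mu_0$ be the law when both entries of $X_j$ have mean $\lambda(1-a)/2$. Each of $\mu_\pm$ arises by adding $Z\sim\mathrm{Poisson}(a\lambda)$ records. Iterating the privacy inequality gives
$$
\mathbb E[e^{-\epsilon Z}]\,\mu_0(E)-\delta\,\mathbb EZ\le\mu_\pm(E)\le\mathbb E[e^{\epsilon Z}]\,\mu_0(E)+\delta\,\mathbb E[Ze^{\epsilon Z}].
$$
Here $\mathbb Ee^{-\epsilon Z}\ge e^{-a\lambda\epsilon}$, $\mathbb Ee^{\epsilon Z}\le e^{2a\lambda\epsilon}$ and $\mathbb E[Ze^{\epsilon Z}]\le e^3a\lambda$. So $\mu_\pm$ and $\mu_0$ are $(2a\lambda\epsilon,e^3a\lambda\delta)$-close. Apply Lemma A.1 and the triangle inequality. ∎

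Since $n\delta\le c_0$, we have
$$
\ell\tau\le C\big(\alpha^2\epsilon^2n^2/\ell+c_0\big).\tag{11}
$$

### C.2 Interactive protocols

Let $X,Y$ be the owners' count vectors. The first owner uses $\theta$. The second uses $\theta$ under $\mathbb P_+$, uses $-\theta$ under $\mathbb P_-$, and uses an independent copy of $\theta$ under $\mathbb P_0$.

Let $p$ be the marginal law of $X_j$, and put $\xi(x)=\mathbb E[\theta_j\mid X_j=x]$. The law of $X_j$ given $\theta_j$ is $p(1+\theta_j\xi)$. By (1) and the formula for the Hellinger distance between Poisson laws,
$$
\mathbb E\,\xi(X_j)^2\le2-2e^{-\lambda(1-\sqrt{1-a^2})}\le2a^2\lambda .
$$
Thus $\mathbb E\xi(X_j)^2\le\zeta:=\min\{1,2a^2\lambda\}$.

**Lemma C.2.** *The transcript laws satisfy $\mathrm{KL}(\mathbb P^T_\pm\|\mathbb P_0^T)\le2\ell\zeta\tau$.*

*Proof.* We treat $\mathbb P_+$. Relabelling the second owner's signs gives the other case. The reduction to one coordinate follows [25]. Mutual informations are computed under $\mathbb P_+$, and $I(X;Y)\le\ell\log2$ is finite.

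The chain rule gives
$$
I(X;Y)=\mathrm{KL}(\mathbb P_+^T\|\mathbb P_0^T)+\mathbb E_+\mathrm{KL}\big(\mathbb P_+^{X,Y\mid T}\|\mathbb P_0^{X,Y\mid T}\big).
$$
By (2), $\mathbb P_0^{X,Y\mid T}$ is a product law, so the last term is at least $I(X;Y\mid T)$. With $R_j=(X_{<j},Y_{>j})$,
$$
I(X;Y\mid T)=\sum_jI(X_j;Y\mid T,X_{<j})\ge\sum_jI(X_j;Y_j\mid T,R_j).
$$
The pairs $(X_j,Y_j)$ are independent. Therefore
$$
\mathrm{KL}(\mathbb P_+^T\|\mathbb P_0^T)\le\sum_j\big[I(X_j;Y_j\mid R_j)-I(X_j;Y_j\mid T,R_j)\big].\tag{12}
$$

Fix $j$ and condition on $R_j$. The remaining inputs $X_{>j}$ and $Y_{<j}$ are then independent of each other and of $(X_j,Y_j)$. Averaging over them leaves a channel from $(X_j,Y_j)$ to $T$ that still has the form $A(t,x)B(t,y)$.

Write $\xi=\xi(X_j)$ and $\xi'=\xi(Y_j)$. The law of $(X_j,Y_j)$ has density $1+\xi\xi'$ with respect to $p\otimes p$. Let $\mathbb E_\otimes$ denote expectation when the same channel receives inputs from $p\otimes p$. Under that law the inputs are independent given $T$. Put
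$$
u=\mathbb E_\otimes[\xi\mid T],\qquad u'=\mathbb E_\otimes[\xi'\mid T],
$$
and let $\bar A(t),\bar B(t)$ be the $p$-averages of $A,B$. Under $\mathbb P_+$ the transcript densities are
$$
\pi(t\mid x)=A\bar B(1+\xi u'),\quad\pi(t\mid y)=\bar AB(1+\xi'u),\quad\pi(t)=\bar A\bar B(1+uu').
$$

For this value of $R_j$, the $j$th term in (12) is
$$
\begin{aligned}
\mathbb E_+\log\frac{\pi(T\mid X_j)\,\pi(T\mid Y_j)}{\pi(T\mid X_j,Y_j)\,\pi(T)}
&=\mathbb E_\otimes\big[(1+\xi\xi')\log\{(1+\xi u')(1+\xi'u)\}\big]-\mathbb E_\otimes\big[(1+uu')\log(1+uu')\big]\\
&\le\mathbb E_\otimes\big[(1+\xi\xi')(\xi u'+\xi'u)\big]-\mathbb E_\otimes[uu']\\
&=\mathbb E_\otimes[\xi^2u'^2]+\mathbb E_\otimes[\xi'^2u^2].
\end{aligned}
$$
The inequality uses $\log(1+v)\le v\le(1+v)\log(1+v)$. The last equality uses conditional independence, which also shows that $\xi u'$, $\xi'u$ and $uu'$ all have mean $\mathbb E_\otimes[\xi\xi']=0$.

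For fixed $Y_j=y$, the two laws in Lemma C.1 have densities $\bar A(t)B(t,y)(1\pm u)$. By (1),
$$
\mathbb E_\otimes[u^2\mid Y_j=y]=\int\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le\tau .
$$
Hence $\mathbb E_\otimes[\xi'^2u^2]\le\zeta\tau$. The other term is symmetric. Sum over $j$. ∎

A successful test has $\mathrm{TV}(\mathbb P_+^T,\mathbb P_-^T)\ge0.3$. Pinsker's inequality, Lemma C.2 and (11) then give, for small enough $c_0$,
$$
\min\Big\{1,\frac{\alpha^2n}{\ell}\Big\}\,\frac{\alpha^2\epsilon^2n^2}{\ell}\ge c .
$$
Thus $n\ge c\sqrt K/(\alpha\epsilon)$ and $n^3\ge cK^2/(\alpha^4\epsilon^2)$. This proves the lower bound in (3). ∎

### C.3 One-shot protocols without a seed

We adapt the repetition argument of [26]. Let the owners' messages have laws $\mu_\theta$ and $\nu_\theta$ under parameter $\theta$, and let the tester accept $(u,v)$ with probability $\psi(u,v)$.

Let $U\sim\mu_\theta$. The coordinates of $\theta$ are independent, so $\mathrm{KL}\le\chi^2$, (1) and Lemma C.1 give
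$$
I(\theta;U)\le\sum_jI(\theta_j;U\mid\theta_{-j})\le\ell\tau .
$$
The same bound holds for the second message. Put $I_0=1+\ell\tau$ and $\bar\nu=\mathbb E_\theta\nu_\theta$. By Markov's inequality, the set
$$
\Theta=\{\theta':\mathrm{KL}(\nu_{\theta'}\|\bar\nu)\le10I_0\}
$$
has probability at least $0.9$.

Draw $U_1,\dots,U_m$ independently from $\mu_\theta$, where $m=\lceil1400I_0\rceil$. Define
$$
\hat g(v)=\frac1m\sum_i\psi(U_i,v),\qquad e(v)=\hat g(v)-\int\psi(u,v)\,\mu_\theta(du).
$$
Integrating Hoeffding's tail bound gives $\mathbb E\exp(m\,e(v)^2)\le3$. So, with probability at least $0.9$, we have $\int\exp(m\,e^2)\,d\bar\nu\le30$. On this event, the Donsker–Varadhan inequality gives, simultaneously for all $\theta'\in\Theta$,
$$
\int e^2\,d\nu_{\theta'}\le\frac{10I_0+\log30}{m}\le\frac1{100}.
$$

Let $\hat\theta$ maximize $\int\hat g\,d\nu_{\theta'}$ over $\theta'\in\Theta$. With probability at least $0.8$, the event above holds and $\theta\in\Theta$. The objective is then at least $0.55$ at $\theta$, and at most $0.45$ at every $\theta'\in\Theta$ with $d_H(\theta,\theta')\ge\ell/4$. Hence $d_H(\hat\theta,\theta)<\ell/4$.

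A Hamming ball of radius $\ell/4$ has mass at most $e^{-\ell/8}$. Fano's inequality gives
$$
\ell/10-\log2\le I(\theta;U_1,\dots,U_m)\le mI_0\le1401I_0^2 .
$$
For $\ell$ above an absolute constant, this implies $\ell\tau\ge c\sqrt\ell$. By (11), $n\ge cK^{3/4}/(\alpha\epsilon)$. For bounded $\ell$, the same bound follows from (3). Together with C.1, this proves the lower bound in (4). ∎

## D Proof of Corollary 3.3

Constants here depend on $s,D,L$. Both reductions are standard (see [7]).

**Upper bounds.** On each cube of a grid of side $h$, the difference $f-g$ of the densities is within $Ch^s$ of a polynomial of degree below $s$. These polynomials form a finite-dimensional space. By compactness, there is an integer $q=q(s,D)$ such that averaging over $q^D$ equal subcubes retains at least half of the $L^1$ norm of each of them.

Averaging is an $L^1$ contraction. After binning into $K=(q/h)^D$ cells, the $\ell_1$ distance is therefore at least $\frac12\|f-g\|_1-Ch^s$. Choose $h^s$ to be a small multiple of $\alpha$, with $1/h$ an integer, and apply Theorem 3.2.

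**Lower bounds.** Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^D$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_j$ be its copy, with rescaled argument, on the $j$th of $\ell=h^{-D}$ cubes.

An owner can replace each record $(j,\sigma)$ by an independent draw from the density $\ell(1+\sigma\psi_j)$ on cube $j$. This preserves privacy and needs no seed. It sends $P_\theta$ to the density $1+a\sum_j\theta_j\psi_j$, which lies in the Hölder class when $a\le ch^s$. Distances between the $P_\theta$ are multiplied by $\|\psi\|_1$.

Appendix C uses only the laws $P_\theta$. Its bounds therefore apply with $a=4\alpha/\|\psi\|_1$ and $\ell\asymp\alpha^{-D/s}$. Solving (3) and (4) for $\alpha$ gives the stated rates. ∎

## E Proof of Theorem 4.1

### E.1 Lower bound

We use two classical results, both stated in [27], which introduced Ramsey arguments to private learning.

- **Shelah–Hodges.** If the Littlestone dimension is at least $d$, then there are $K=\lfloor\log_2d\rfloor$ points, identified with $[K]$, on which $\mathcal F$ realizes every set $\{i,\dots,K\}$.
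- **Erdős–Rado.** Let $M>t\ge2$. Every $q$-colouring of the $t$-subsets of $[K]$ has a homogeneous set of size $M$ if $K\ge\mathrm{twr}_t(3Mq\log_2q)$. Here $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{t+1}(x)=2^{\mathrm{twr}_t(x)}$.

**Lemma E.1.** *Suppose $\log^*K\ge CN$. For every normalized kernel on $[K]^N$, there are $P,Q$ such that the support of $P$ lies entirely below that of $Q$, and $\mathrm{MMD}_k(P^N,Q^N)<1/2$.*

*Proof.* Put $\eta=1/(300N^2)$ and $m=\lceil e^{1+400N^2}\rceil$. For $x,y\in[K]^N$ with $2N$ distinct entries, call the list $\sigma$ of their ranks the *pattern* of $(x,y)$.

Colour each $2N$-subset by the values $\lfloor k(x,y)/\eta\rfloor$ for all $(2N)!$ ways of arranging it as $(x,y)$. There are $q\le(2/\eta+2)^{(2N)!}$ colours, and $\log^*(mq)=O(N)$. So there is a homogeneous set $Z$ of size $2m$. Within $Z$, every pair with pattern $\sigma$ satisfies $|k(x,y)-c_\sigma|\le\eta$, for some $c_\sigma\in[-1,1]$.

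Suppose $\sigma$ and $\sigma'$ differ by exchanging consecutive ranks held by an entry of $x$ and an entry of $y$. Place the other $2N-2$ entries in $Z$ in the required order, leaving $m$ consecutive elements of $Z$ free for these two. Letting each of the two entries range over the free elements gives unit feature vectors $u_1,\dots,u_m$ and $v_1,\dots,v_m$. For $i<j$, the difference $\langle u_i,v_j\rangle-\langle u_j,v_i\rangle$ is within $2\eta$ of $c_\sigma-c_{\sigma'}$, after naming the patterns suitably.

We now use the classical argument for triangular matrices [28]. Hilbert's inequality says that the matrix with zero diagonal and entries $1/(j-i)$ has operator norm at most $\pi$. Hence
$$
\Big|\sum_{i<j}\frac{\langle u_i,v_j\rangle-\langle u_j,v_i\rangle}{j-i}\Big|\le\pi m .
$$
Since $\sum_{i<j}(j-i)^{-1}\ge m(\log m-1)$, we obtain
$$
|c_\sigma-c_{\sigma'}|\le2\eta+\frac{\pi}{400N^2}.
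$$

At most $N^2$ such exchanges move all entries of $x$ below all entries of $y$, preserving the order within each tuple. Let $\bar c$ be the average of $c_\sigma$ over these separated patterns.

Let $P$ and $Q$ be uniform on the lower and upper halves of $Z$. Draw $(X,Y)$ from any of $P^N\otimes P^N$, $Q^N\otimes Q^N$ and $P^N\otimes Q^N$. A repeated entry has probability at most $2N^2/m$. Given no repetition, the internal orders of $X$ and $Y$ are independent and uniform. In all three cases,
$$
|\mathbb Ek(X,Y)-\bar c|\le\eta+N^2\Big(2\eta+\frac\pi{400N^2}\Big)+\frac{4N^2}m<0.03 .
$$
Expanding the squared MMD gives $\mathrm{MMD}_k^2(P^N,Q^N)<0.12$. ∎

On the points supplied by Shelah–Hodges, the pair in Lemma E.1 belongs to $\mathcal A_{\mathcal F}(1)$. Hence $N^*\ge c\log^*d$, and $N^*$ is infinite if $d$ is. Theorem 3.1(a) gives $n^*\ge c\sqrt{\log^*d}$.

### E.2 Upper bound

We use the sanitization theorem of Ghazi, Golowich, Kumar and Manurangsi [20, Corollary 1.2 and its formal version in Section 6]. For $\beta,\delta\in(0,1)$, it gives a $(1,\delta)$-DP algorithm on $n_0=\mathrm{poly}(d,d^*,1/\beta,\log(1/\delta))$ records with the following guarantee. Its outputs lie in $[0,1]$ and, with probability at least $1-\beta$, estimate the empirical frequencies of all $F\in\mathcal F$ to within $\beta$.

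Take $\beta=\alpha/100$. Each owner runs this algorithm on enough disjoint blocks to use $n\ge C(d+1)/\alpha^2$ records, and releases the average estimate. The VC dimension is at most $d$. By convexity and the VC uniform convergence bound, the expected maximum error in estimating $(P(F))_{F\in\mathcal F}$ is at most
$$
2\beta+C\sqrt{(d+1)/n}\le\alpha/20 .
$$

The tester rejects if the supremum distance between the releases is at least $\alpha/2$. By Markov's inequality, each error probability is at most $1/5$.

Since $n$ depends only polylogarithmically on $1/\delta$, we can choose $\delta\le c_0/n$ with $n=\mathrm{poly}(d,d^*,1/\alpha)$. Theorem 3.1(a), applied with $\epsilon=1$, gives $N^*\le\mathrm{poly}(d,d^*,1/\alpha)$. Theorem 3.1(b) then gives the $\epsilon$-DP kernel test. ∎

## F Proof of Proposition 4.2

A curator adds Laplace noise to the largest empirical difference of coordinate means, which has sensitivity $2/n$. Hoeffding's inequality and a union bound show that $O(\log D)$ records suffice.

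Without a curator, each owner releases its mean vector by the Gaussian mechanism with $\delta=c_0/n$. The noise has standard deviation $O(\sqrt{D\log(1/\delta)}/n)$ per coordinate. For $n=\lceil C\sqrt D\log D\rceil$, all $2D$ means are accurate to within $1/5$ with probability at least $2/3$. This solves the problem.

The bound on the block length is a score calculation in the spirit of fingerprinting [29]. For $\theta\in[-\frac12,\frac12]^D$, let $P_\theta$ be the product law with mean $\theta$. Let $\phi$ be the feature map of a separating kernel on blocks of length $N$, and put $g(\theta)=\mathbb E_{P_\theta^N}\phi$. Then
$$
\partial_jg=\mathbb E[\phi(X)s_j(X)],\qquad s_j(X)=\sum_{i\le N}\frac{X_{ij}-\theta_j}{1-\theta_j^2}.
$$
The scores $s_j$ are orthogonal and have variance at most $4N/3$. Bessel's inequality gives $\sum_j\|\partial_jg\|^2\le4N/3$.

Moving $\theta_j$ from $-1/2$ to $1/2$ produces a pair in $\mathcal A$, so it moves $g$ by at least $1/2$. By Cauchy–Schwarz, the integral of $\|\partial_jg\|^2$ over the cube is at least $1/4$. Summing over $j$ gives $D/4\le4N/3$, that is, $N\ge3D/16$. Theorem 3.1(a) now gives $n^*(\mathcal A,1)\ge c\sqrt D$. ∎
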